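\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cdf}{\mathcal{F}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Hm}{\mathcal{H}^{-}}
\newcommand{\reg}{R_{\mathrm{F}}}
\newcommand{\lmin}{\lambda_{\min}^{+}(\Sigma)}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Group Meritocratic Fairness with Exact Demographic Parity\\ Given All Past Hires}
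\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group meritocratic selection, an agent repeatedly hires one of $K$ candidates from different
sensitive groups and aims for the one who ranks highest within their own group. With independent
groups, the ideal policy hires from each group with probability exactly $1/K$, whatever happened
before. Known learning policies do so only on average over the past. We show that a learner can
satisfy this parity exactly, conditionally on the group, context and reward of every earlier hire,
without knowing the reward model or the context distributions. In linear contextual bandits it can
do so with fair pseudo-regret polylogarithmic in the horizon $T$ and polynomial in the other
parameters. The main tool is a reserve of rejected applications that is consulted at every round,
yet remains an exactly i.i.d.\ sample given all the hires. It also yields a black-box reduction: any
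contextual bandit algorithm, for any reward model, can be run on mixed pools exactly as if it only
ever compared members of one group, at an additive cost of $O((1+\sqrt{T/K})\log K)$. The guarantee
has two sharp limits. If parity must also hold given the rejected applications, or for arbitrarily
dependent groups, then no policy does better than a lottery.
\end{abstract}

\section{Introduction}

An employer fills one position per round from a pool of $K$ applicants, one from each sensitive
group, and learns from the performance of the people it hires. When performance cannot be compared
across groups, Grazzi et al.~\cite{grazzi} propose to hire the applicant with the highest
\emph{relative rank}, the quantile of the applicant's reward within their own group. They call this
policy \emph{group meritocratic fair} (GMF). They also give a learning policy, Fair-Greedy, for
which they state a bound of $\tilde O(K^3+\sqrt{dT})$ on the total relative rank lost over $T$
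rounds in dimension $d$.

With independent groups the GMF policy has a second property. It hires from each group with
probability exactly $1/K$, regardless of earlier rounds. Fair-Greedy has this property only after
averaging over the past, and the difference matters to applicants. Fair-Greedy measures a candidate
against earlier candidates of the same group, so an outstanding hire raises the bar for the rest of
that group. Anyone who sees the hire can tell that the group is now at a disadvantage. Such effects
look inseparable from learning, since each decision reveals something about the estimation errors
that will drive the next one.

We show that they can be removed completely. Call \emph{record} the list of the groups, contexts and
rewards of all past hires. Under our policies, each group is hired with probability exactly $1/K$
given the record. An auditor who knows the true distributions and everything about every employee
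therefore cannot single out one round in which some group had better odds than another. In
particular, the sequence of hired groups is exactly i.i.d.\ uniform.

The idea is easiest to see when candidates are ordered by a score. Each group has a confidential
reserve of rejected applications. We rank each candidate within their group's reserve and hire the
best ranked one. This reveals that the winner's reserve was weak. We then delete from that reserve
the applications that hold the same relative positions as the $K-1$ rejected rivals did in theirs.
This deletion cancels the information exactly, and what remains is again an i.i.d.\ sample. A group
gains one application when it loses and spends at most $K-1$ when it wins, which happens one time in
$K$. The reserves thus sustain themselves.

\textbf{Contributions and Organization.} Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:problem} defines parity given the record and shows that neither conditioning on the
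rejected applications nor dropping independence is compatible with learning.
Section~\ref{sec:policy} presents the Fair-Reserve policy and proves that it simulates an arbitrary
bandit algorithm exactly (Theorem~\ref{th:sim}). Section~\ref{sec:regret} bounds the cost of this
reduction (Theorem~\ref{th:regret}), which gives fair pseudo-regret $\tilde O(\sqrt{dT})$ with no
eigenvalue condition and covers nonlinear rewards. Section~\ref{sec:layers} shows how to recycle the
deleted applications. This leads to our main result, exact parity given the record with
polylogarithmic fair pseudo-regret (Theorem~\ref{th:polylog}). Section~\ref{sec:multi} treats pools
of arbitrary group composition, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$ and $\|x\|_V^2=x^\top Vx$. The
smallest nonzero eigenvalue of $\Sigma$ is $\lmin$. The letter $C$ denotes universal constants,
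which may change from line to line. Throughout, $K\ge2$.

\section{Related Works}\label{sec:related}

Selection by within-group rank was introduced as a fairness notion by Kearns et al.~\cite{kearns},
with observed scores, and was brought to bandit feedback in \cite{grazzi}. The latter is the closest
work. It distinguishes parity given the history from parity on average, proves the second for
Fair-Greedy, and studies an approximate form of the first. Pasteris et al.~\cite{pasteris} obtain
exact statistical parity in every round of a contextual bandit, with respect to a distribution that
is supplied to the learner or estimated by it. Our guarantee concerns the true, unknown
distribution. Zhu and Ryzhov \cite{zhu} study hiring from a pool under a parity constraint using
historical data. Per-round constraints on individuals are studied in \cite{joseph,xue,zhang}. We
know of no earlier policy with sublinear fair pseudo-regret and exact parity given past hires.

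The randomized rank of a point among exchangeable references is uniform. This fact underlies
conformal prediction \cite{vovk} and distribution-free fair regression \cite{chzhen}. Selection by
true or empirical ranks is also used in wireless scheduling \cite{park,bonald}. In mechanism design,
\cite{hkm,ht} use samples from each agent's own distribution to turn competition across populations
into competition within a population, and our reduction follows the same principle. These guarantees
average over the reference sample. What is new here is that the sample is supplied by the process
itself and stays valid conditionally on the outputs.

Several tools have classical sources. Lemma~\ref{lm:coupling} is an instance of Border's feasibility
theorem \cite{border}. Keeping a hidden state exactly independent of past outputs is in the spirit
of Burke's theorem \cite{burke} and of the randomness recycler \cite{fill}. The ranks of
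Section~\ref{sec:layers} have the form of a product-limit estimator for truncated data \cite{lynden}.
Their scores are the rarely switching upper confidence bounds of \cite{oful}. Logarithmic standard
regret under margin and diversity conditions is known from \cite{gz,song}.

\section{Conditional Demographic Parity in Linear Contextual Bandits}\label{sec:problem}

At round $t$ the agent sees a pool of contexts $X_{t,1},\dots,X_{t,K}\in\R^d$, hires $a_t\in[K]$ and
observes $r_t=\scal{\mu^*}{X_{t,a_t}}+\eta_t$. It may use private randomness. Until
Section~\ref{sec:multi}, arm $a$ is also group $a$.

\begin{assumption}\label{ass}
The vector $\mu^*$ satisfies $\|\mu^*\|_2\le S$, and the following hold.
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item Each pool is a copy of $(X_1,\dots,X_K)$ independent of the past, and $\|X_a\|_2\le L$.
\item The contexts $X_1,\dots,X_K$ are independent, with unknown laws $P_1,\dots,P_K$.
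\item Each reward $\scal{\mu^*}{X_a}$ has a density bounded by some $M<\infty$.
\item Given everything that precedes it, $\eta_t$ is zero mean and $R$-subgaussian, and its law
depends only on the group and context of the hire.
\end{enumerate}
\end{assumption}

An \emph{instance} is an environment satisfying Assumption~\ref{ass}, with $K,d,L,S,R$ fixed and $M$
arbitrary. The last clause of (iv) is not in \cite{grazzi}. It prevents an employee's performance
from encoding the files of rejected applicants. Condition (iii) is the density bound used in their
analysis.

Let $\cdf_a$ be the CDF of $\scal{\mu^*}{X_a}$. The relative rank of a context $x$ of group $a$ is
$u_a(x)=\cdf_a(\scal{\mu^*}{x})$, and we write $u_{t,a}=u_a(X_{t,a})$.

\begin{definition}[Fair pseudo-regret \cite{grazzi}]
A GMF policy hires $a_t^*\in\arg\max_a u_{t,a}$. The fair pseudo-regret of a policy is
$\reg(T)=\sum_{t=1}^T(u_{t,a_t^*}-u_{t,a_t})$.
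\end{definition}

The ranks $u_{t,a}$ are i.i.d.\ uniform on $[0,1]$. Hence $\E u_{t,a_t^*}=K/(K+1)$, and the uniform
lottery has expected regret $\rho_0:=\frac{K}{K+1}-\frac12\ge\frac16$ per round.

\begin{definition}[Three levels of parity]
The \emph{record} is $\Rec_t=(a_i,X_{i,a_i},r_i)_{i\le t}$. The \emph{history} $\Hm_t$ consists of
$\Rec_t$ and all contexts rejected up to round $t$. A policy satisfies \emph{record-agnostic
demographic parity} if, almost surely,
\begin{equation}\label{eq:parity}
\Pr(a_t=a\mid\Rec_{t-1})=\frac1K\qquad\text{for all }t\text{ and }a\in[K].
\end{equation}
As in \cite{grazzi}, parity is \emph{history-agnostic} if \eqref{eq:parity} holds with $\Hm_{t-1}$ in
place of $\Rec_{t-1}$, and \emph{information-averaged} if it holds without conditioning.
\end{definition}

The GMF policy satisfies all three. Fair-Greedy satisfies only the weakest. For example, when $K=2$
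its third hire comes from the same group as its second with probability $3/4-v/2$, where $v$ is the
rank of the second hire under the estimated rewards. The next result delimits what any learner can
achieve.

\begin{proposition}[Limits of exact parity]\label{pr:limits}
Fix a policy.
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item If it satisfies history-agnostic parity on every instance, then $\E\reg(T)=\rho_0T$ on every
instance.
\item If it satisfies record-agnostic parity whenever Assumption~\ref{ass}{\rm(i),(iii),(iv)} hold,
so also for dependent groups, then $\E\reg(T)=\rho_0T$ on every instance.
\item If it satisfies information-averaged parity on every instance, then
$\E\reg(T)\ge\log T/(96K^2)$ on every instance.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. The case left open is record-agnostic parity with
independent groups, where the best conceivable regret is logarithmic.

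\section{The Fair-Reserve Policy}\label{sec:policy}

A \emph{base algorithm} $\Alg$ is an ordinary contextual bandit algorithm. At each round it receives
a list of $K$ contexts, chooses one and observes its reward. We draw its random seed at the start,
so its choice is a function of the seed, its past observations and the list.

We want to show $\Alg$ a list of $K$ members of a single group, and arrange that its choice is that
group's current applicant. The following lemma does this without distorting the law of the list.

\begin{lemma}[Coupling]\label{lm:coupling}
Let $m_1,\dots,m_K\ge1$ be integers and let $h_a:[m_a]^K\to[m_a]$ satisfy
$h_a(\mathbf j)\in\{j_1,\dots,j_K\}$. There is a random triple $(I,a,\mathbf j)$ such that
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item $I$ is uniform on $[m_1]\times\dots\times[m_K]$;
\item $a$ is uniform on $[K]$ and, given $a$, the vector $\mathbf j$ is uniform on $[m_a]^K$;
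\item $h_a(\mathbf j)=I_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $(a,h_a(\mathbf j))$ under (ii). Join the pair $(a,i)$ to every vector $I$
with $I_a=i$. By the weighted form of Hall's theorem, $\nu$ and the uniform law of $I$ have a
coupling supported on these edges if each set of pairs has $\nu$-mass at most the mass of its
neighborhood. Consider a set containing a fraction $\sigma_a$ of the pairs $(a,\cdot)$, for each
$a$. Since $h_a(\mathbf j)$ is a coordinate of $\mathbf j$, its $\nu$-mass is at most
\[
1-\frac1K\sum_{a=1}^K(1-\sigma_a)^K\le1-\prod_{a=1}^K(1-\sigma_a),
\]
by the inequality of arithmetic and geometric means. The right side is the mass of the neighborhood.
Finally, draw $\mathbf j$ from its conditional law under (ii) given $(a,h_a(\mathbf j))$.
\end{proof}

For a list $B$ we write $B[\mathbf j]=(B[j_1],\dots,B[j_K])$. Algorithm~\ref{alg:reserve} keeps a
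reserve $Z_a$ of rejected contexts for each group. By property (iii), the context that $\Alg$ chooses
from $Y_t$ is $X_{t,a_t}$, so $\Alg$ receives the correct reward.

\begin{algorithm}[ht]
\caption{Fair-Reserve}\label{alg:reserve}
\begin{algorithmic}[1]
\State \textbf{Requires} a base algorithm $\Alg$. Start with empty lists $Z_1,\dots,Z_K$.
\For{$t=1,\dots,T$}
\State For each $a$, insert $X_{t,a}$ into $Z_a$ at a uniform position $I_a$, obtaining a list $B_a$
of length $m_a$.
\State Let $h_a(\mathbf j)=j_k$, where $k$ is the index that $\Alg$ would now choose from
$B_a[\mathbf j]$.
\State Draw $(a_t,\mathbf j_t)$ from the coupling of Lemma~\ref{lm:coupling}, conditionally on $I$.
\State Hire $a_t$. Give $\Alg$ the list $Y_t=B_{a_t}[\mathbf j_t]$, and $r_t$ as the reward of its
choice.
\State Delete from $B_{a_t}$ the positions that appear in $\mathbf j_t$. Set $Z_a=B_a$ for all $a$.
\EndFor
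\end{algorithmic}
\end{algorithm}

\begin{definition}[Single-group environment]
Start with $m_1=\dots=m_K=1$. At round $t$, draw $a_t$ uniformly from $[K]$ and $\mathbf j_t$
uniformly from $[m_{a_t}]^K$. Let $D_t$ be the number of distinct values in $\mathbf j_t$. Replace
each distinct value by a fresh sample from $P_{a_t}$ to obtain a list $Y_t$ of length $K$. Then add
one to every $m_a$ and subtract $D_t$ from $m_{a_t}$.
\end{definition}

These lists do not depend on any algorithm, so they can all be drawn before the first round.

\begin{theorem}[Exact simulation]\label{th:sim}
Let Assumption~\ref{ass}{\rm(i),(ii),(iv)} hold and let $\Alg$ be any base algorithm. Under
Fair-Reserve, the process $(a_t,\mathbf j_t,Y_t,X_{t,a_t},r_t)_{t\ge1}$ has the same law as when
$\Alg$ is run in the single-group environment, with $X_{t,a_t}$ its choice from $Y_t$. In particular,
Fair-Reserve satisfies record-agnostic demographic parity.
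\end{theorem}
\begin{proof}
Let $\G_t$ be generated by the seed and $(a_i,\mathbf j_i,Y_i,r_i)_{i\le t}$. It determines the
record, the state of $\Alg$ and the lengths of the reserves. We prove by induction that, given
$\G_t$, all entries of the reserves are independent and those of $Z_a$ have law $P_a$. This is
vacuous for $t=0$.

Condition on $\G_{t-1}$. For every value of $I$, the lists $B_a$ are independent i.i.d.\ samples.
Hence $I$ is uniform given $B=(B_a)_a$. The functions $h_a$ are determined by $B$, so given $B$ the
triple $(I,a_t,\mathbf j_t)$ has the law of the coupling. By Lemma~\ref{lm:coupling}(ii), the
conditional law of $(a_t,\mathbf j_t)$ is then the same for all $B$. Thus $(a_t,\mathbf j_t)$ is
independent of $B$ and is distributed as in the single-group environment.

Given $(a_t,\mathbf j_t)$, the deleted entries are therefore i.i.d.\ from $P_{a_t}$. The remaining
entries are independent of them and keep their laws. The law of $r_t$ depends only on $a_t$ and on
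the choice of $\Alg$ from $Y_t$, so conditioning on $r_t$ does not affect the reserves. This
completes the induction and identifies the transition law with that of the single-group environment.
Finally $\Pr(a_t=a\mid\G_{t-1})=1/K$, which implies \eqref{eq:parity}.
\end{proof}

The proof uses neither linearity nor continuity of the rewards. Parity is therefore exact even when
the reward model is wrong.

\begin{remark}[Computational cost]
For a general $\Alg$ the coupling is a flow problem whose size is exponential in $K$. It is explicit
when $\Alg$ maximizes a score, which may change at every round, as greedy, OFUL and Thompson sampling
do. Break ties by an independent uniform label attached to each context. Let $i_a$ be the rank of
$X_{t,a}$ in $B_a$ from the bottom, and let $U_a=(i_a-1+\xi_a)/m_a$ with independent uniform
$\xi_a\in[0,1]$. Hire $a_t=\arg\max_aU_a$. Let $\mathbf j_t$ list, in random order, the positions in
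$B_{a_t}$ with ranks $\lceil m_{a_t}U_b\rceil$, $b\in[K]$. The $U_a$ are i.i.d.\ uniform given $B$,
so their maximizer is independent of their shuffled values, and (i)--(iii) of
Lemma~\ref{lm:coupling} hold. By Lemma~\ref{lm:chain} below, the reserves hold at most
$K\sqrt{2Kt}$ contexts in expectation.
\end{remark}

\section{Regret Analysis}\label{sec:regret}

The simulation loses only because $Y_t$ may contain repetitions, which are rare when the reserves are
large. Each $m_a$ is a Markov chain with almost no drift. The next lemma (proof in
Appendix~\ref{app:chain}) shows that it behaves like $\sqrt{Kt}$.

\begin{lemma}[Size of a reserve]\label{lm:chain}
Let $m(1)=1$. From state $m$, move to $m+1$ with probability $1-1/K$. Otherwise move to $m+1-D$,
where $D$ is the number of distinct values among $K$ uniform draws from $[m]$. For every $N\ge0$,
\[
\E\,m(N+1)-1\le\sqrt{2(K-1)N},\qquad
\sum_{t=1}^N\E\frac1{m(t)+1}\le\big(1+24\sqrt{N/K}\big)\log K .
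\]
\end{lemma}

Let $R_\Alg(T)=\E\sum_{t\le T}(\max_k\scal{\mu^*}{Y_{t,k}}-\scal{\mu^*}{X_{t,a_t}})$ be the standard
pseudo-regret of $\Alg$ in the single-group environment. Any guarantee of $\Alg$ for context
sequences fixed in advance bounds $R_\Alg(T)$.

\begin{theorem}[Black-box reduction]\label{th:regret}
Under Assumption~\ref{ass}, Fair-Reserve with any base algorithm satisfies
\[
\E\reg(T)\le M\,R_\Alg(T)+\big(1+24\sqrt{T/K}\big)\log K .
\]
\end{theorem}
\begin{proof}
Let $\bar u_t=\max_ku_{a_t}(Y_{t,k})$. The expected regret of round $t$ is
\[
\Big(\frac K{K+1}-\E\bar u_t\Big)+\E[\bar u_t-u_{t,a_t}].
\]
All members of $Y_t$ are ranked by the same nondecreasing $M$-Lipschitz function $\cdf_{a_t}$. The
second terms thus sum to at most $MR_\Alg(T)$.

For the first term, condition on $\G_{t-1}$ and $a_t$, and let $m=m_{a_t}$. Then $\bar u_t$ is the
largest of $K$ draws with replacement from $m$ independent uniform variables. It is their order
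statistic with an independent index distributed as $\lceil mU^*\rceil$, where $U^*$ is the maximum of
$K$ uniform variables. Its mean is $\E\lceil mU^*\rceil/(m+1)\ge\frac{K}{K+1}\cdot\frac m{m+1}$. The
first term is therefore at most $\frac1K\sum_a\E[1/(m_a+1)]$, and Lemma~\ref{lm:chain} bounds its sum
over $t$.
\end{proof}

This proof also applies to nonlinear mean rewards. Suppose that observed rewards lie in $[0,1]$ and
contexts are fixed in advance. For $L=S=1$, SupLinUCB has regret
$O(\sqrt{dT\log^3(KT\log T/\delta)})$ with probability $1-\delta$ \cite[Theorem~1]{chu}. If the mean
reward belongs to a known finite class $\mathcal C$, SquareCB has expected regret
$O(\sqrt{KT\log|\mathcal C|})$ \cite{squarecb}.

\begin{corollary}
In these two settings, record-agnostic parity is achievable with $\E\reg(T)=\tilde O(M\sqrt{dT})$
and $\E\reg(T)=O(M\sqrt{KT\log(2|\mathcal C|)})$, respectively.
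\end{corollary}

Unlike the bound in \cite{grazzi}, the first involves no eigenvalue of the context covariance. The
eigenvalue argument in \cite[Appendix~C.3]{grazzi} treats the hired context as an unbiased draw from
its group, which selection by rank does not provide. None of our proofs uses that step.

\begin{remark}[Rewards with atoms]
Drop Assumption~\ref{ass}(iii), let mean rewards lie in $[0,1]$, and define ranks with random
tie-breaking. The GMF hire is then distributed as the best of $K$ samples from a uniform group. The
best of $D\le K$ samples has at least $D/K$ times its expected reward. Moreover $\sum_t(K-D_t)$ is
the final total size of the reserves. By Lemma~\ref{lm:chain}, the expected total \emph{reward} of
Fair-Reserve is at most $R_\Alg(T)+\sqrt{2KT}$ below that of the GMF policy.
\end{remark}

\begin{remark}[Exact simulation costs $\sqrt{T/K}$]\label{rem:tight}
Take $d=1$ and a known $\mu^*>0$. Suppose that under some policy, given variables $(a_t,D_t)_t$, the
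hires are independent and hire $t$ is the best of $D_t\le K$ samples from $P_{a_t}$. Suppose also
that the law of $(a_t,D_t)_t$ does not depend on the instance and that the $a_t$ are i.i.d.\ uniform.
Let $P_a$ mix two fixed laws on disjoint intervals, with weight $p$ on the lower one. The probability
that all hires from group $a$ lie in the lower interval is a polynomial in $p$ of degree at most $T$.
It also equals $\E\,p^{\sum_{t:a_t=a}D_t}$, so $\sum_{t:a_t=a}D_t\le T$ almost surely. With $N_a$ the
binomial number of hires from group $a$, we get for $T\ge K$
\[
\E\reg(T)=\sum_t\E\frac{K-D_t}{(K+1)(D_t+1)}\ge\sum_a\frac{\E(KN_a-T)_+}{(K+1)^2}
=\Omega\big(\sqrt{T/K}\big).
\]
Thus Theorem~\ref{th:regret} is optimal up to $\log K$ among reductions of this form.
\end{remark}

\section{Polylogarithmic Regret with Layered Reserves}\label{sec:layers}

To pass the barrier of Remark~\ref{rem:tight} we keep exact parity but simulate only approximately.
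The applications that Fair-Reserve deletes are still confidential. The record shows only that they
were worse than the hire, so they are valid samples from a truncated law. We store them in further
reserves, one for each level of truncation.

\textbf{A fixed score.} Fix $g:\R^d\to\R$. Attach an independent uniform label to each context and
regard it as part of the context. Write $x\prec x'$ if $x$ has the lower score, with ties broken by
the labels. The score rank $v_a(x)=P_a(\{x':x'\preceq x\})$ is uniform under $P_a$. A rule that knew
these ranks would hire a candidate $x$ of group $a$ with probability $v_a(x)^{K-1}$.

Time is divided into blocks of lengths $n=1,2,4,\dots$. In each block, each group has nested
\emph{layers} $A_0\supseteq A_1\supseteq\dots\supseteq A_J$, where $A_0$ is the whole space. We set
$A_{J+1}=\varnothing$. If $n\le4K^2$, let $J=0$. Otherwise let
\[
\theta_j=4^{\,j-J}/(2K),\qquad j\in[J],
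\]
where $J$ is the least positive integer for which $\theta_1\le n^{-1/2}$. Then
$A_j=\{x:x\preceq x^{(j)}\}$, where $x^{(j)}$ is the $\lceil\theta_jn/2\rceil$-th best of the group's
$n/2$ candidates in the previous block. Each block runs Algorithm~\ref{alg:layers}, in which the
group index is omitted and all randomization is independent across groups.

\begin{algorithm}[ht]
\caption{Layered-Reserve (one block)}\label{alg:layers}
\begin{algorithmic}[1]
\State \textbf{Requires} a score and layers. Each group starts with empty sets $Z_0,\dots,Z_J$.
\For{each round of the block}
\State For each group, let $X$ be its candidate, $\ell=\max\{j:X\in A_j\}$ and $m_j=|Z_j|+1$. Draw
$\xi$ uniformly from $[0,1]$. For $j\le\ell$ and $z\in Z_j\cup\{X\}$ set
\[
w_j(z)=\begin{cases}\ind{z\in A_{j+1}}&j<\ell,\\ \ind{z\prec X}+\xi\ind{z=X}&j=\ell,\end{cases}
\qquad U=\prod_{j=0}^{\ell}\frac1{m_j}\sum_{z\in Z_j\cup\{X\}}w_j(z).
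\]
\State Hire from the group with the largest $U$.
\State\label{st:loss} For each \emph{rejected} group, set $x=X$. For $j=\ell,\dots,1$, add $x$ to
$Z_j$, then take out a uniform element of $Z_j$ and call it $x$. Finally add $x$ to $Z_0$.
\State\label{st:win} For the \emph{hired} group and each $j\le\ell$, make $K-1$ independent draws
from $Z_j\cup\{X\}$ with probabilities proportional to $w_j$. Let $W_j$ be the set of elements of
$Z_j$ that were drawn. After all draws, remove each $W_j$ from $Z_j$ and add $W_j\cap A_{j+1}$ to
$Z_{j+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Here $U$ estimates the score rank of $X$ as a product of conditional probabilities, one per layer.
In this section, $\G_{t-1}$ is generated by everything that precedes the block of round $t$, together
with the record and the numbers $|W_j|$ and $|W_j\cap A_{j+1}|$ up to round $t-1$. It determines the
sizes of all reserves.

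\begin{lemma}[Invariance]\label{lm:invariant}
Given $\G_{t-1}$, the reserves of all groups and layers are independent, and reserve $j$ of group $a$
is an i.i.d.\ sample from $P_a(\cdot\mid A_j)$. Moreover $\Pr(a_t=a\mid\G_{t-1})=1/K$.
\end{lemma}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:invariant})]
The exchanges in line~\ref{st:loss} make $U$ uniform and independent of the updated reserves. A
rejection therefore reveals nothing about them. A hire tilts the law of the winner's reserves by
$U^{K-1}$, and this factor cancels the normalizing constants of the draws in line~\ref{st:win}.
\end{proof}

Let $\pi_{t,a}(x)=\Pr(a_t=a\mid\G_{t-1},X_{t,a}=x)$, and measure its distance from the ideal rule by
\[
\Delta_t=\sum_{a=1}^K\int\big|\pi_{t,a}-v_a^{K-1}\big|\,dP_a .
\]

\begin{lemma}[Accuracy]\label{lm:accuracy}
For every fixed score, $\sum_{t=1}^T\E\Delta_t\le CK^{11}\log^4(2T)$.
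\end{lemma}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:accuracy})]
Ignore factors of $K$ and let $\varepsilon_j=P_a(A_j\setminus A_{j+1})$. Layer $j$ contributes
$\varepsilon_j/m_j$ to $\Delta_t$. A hire from $A_j$ moves about as many applications into $Z_j$ as
out of it, while a hire from $A_{j-1}\setminus A_j$ only moves them in. For $j\ge1$, the size $m_j$
thus eventually grows like $\varepsilon_{j-1}t$, and the layer costs about $1/t$ per round. The top
reserve grows only like $\sqrt t$, but it is responsible for a mass
$\varepsilon_0\approx n^{-1/2}$.
\end{proof}

\textbf{Learning the score.} Write $x_t=X_{t,a_t}$, and let
\[
V_t=L^2\mathbb I_d+\sum_{i\le t}x_ix_i^\top,\qquad \mu_t=V_t^{-1}\sum_{i\le t}x_ir_i,\qquad
\beta=R\sqrt{2d\log(1+T)}+LS .
\]
The policy \emph{Layered-OFUL} works in phases. A phase that starts after round $\tau$ restarts the
procedure above from a block of length one, with the score
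\[
g(x)=\scal{\mu_\tau}{x}+\beta\sqrt{q(x)},\qquad q(x)=\|x\|^2_{V_\tau^{-1}} .
\]
The phase ends at the first $t$ with $\sum_{i=\tau+1}^tq(x_i)\ge1$. As in \cite{grazzi}, let
$\Sigma=K^{-1}\sum_a\E[X_aX_a^\top]$. The policy needs neither $\Sigma$ nor $M$.

The next lemma bounds the regret of the ideal rule for $g$ by the information that this rule collects
(proof in Appendix~\ref{app:polylog}). All functions are evaluated at $X_a$, with $g$ held fixed.

\begin{lemma}[Instant regret bound]\label{lm:instant}
If $\|\mu_\tau-\mu^*\|_{V_\tau}\le\beta$, then
\[
\rho(g):=\sum_a\E\big[u_a(u_a^{K-1}-v_a^{K-1})\big]\le\kappa\sum_a\E\big[q\,v_a^{K-1}\big],
\qquad\kappa=\frac{16KM^2\beta^2L^2}{\lmin}.
\]
\end{lemma}

Combining the three lemmas gives our main result (proof in Appendix~\ref{app:polylog}).

\begin{theorem}\label{th:polylog}
Under Assumption~\ref{ass}, Layered-OFUL satisfies record-agnostic demographic parity and
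\[
\E\reg(T)\le CK^{12}\Big(1+\frac{M^2\beta^2L^2}{\lmin}\Big)\,d\log^5(2T).
\]
In particular, $\E\reg(T)=O(\log^6T)$ on every instance.
\end{theorem}

By Proposition~\ref{pr:limits}(iii), only the power of the logarithm can be improved in the
dependence on $T$. We have not optimized this power or the power of $K$.

\section{Multiple Candidates for Each Group}\label{sec:multi}

Now let the candidate on arm $a$ at round $t$ belong to an observed group $s_{t,a}\in[G]$. The array
$s=(s_{t,a})$ is arbitrary, and may be random, but does not react to the agent. Given $s$, the
contexts are independent and $X_{t,a}$ has law $P_{s_{t,a}}$. Ranks are taken within each candidate's
group, and the rest of Assumption~\ref{ass} is unchanged. This includes the model of
\cite[Section~7]{grazzi}. In that model the parity guarantee of Fair-Greedy does not carry over, and
its stated regret bound grows as the rarest group becomes rarer.

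We keep one reserve for each pair of an arm and a group. At round $t$ we run
Algorithm~\ref{alg:reserve} on the $K$ reserves indexed by $(a,s_{t,a})$.

\begin{theorem}\label{th:multi}
This policy satisfies $\Pr(a_t=a\mid\Rec_{t-1},s)=1/K$ for all $t$ and $a$. Given $s$, the lists shown
to $\Alg$ each come from one group and are distributed as a sequence drawn in advance. If
$R_\Alg(T)$ is the standard pseudo-regret of $\Alg$ on these lists, then
\[
\E\reg(T)\le M\,R_\Alg(T)+\big(G+24\sqrt{GT/K}\big)\log K .
\]
\end{theorem}
\begin{proof}
Condition on $s$. Each round uses $K$ distinct reserves and leaves the others untouched, so the
induction in Theorem~\ref{th:sim} applies unchanged. Over the $N_{a,i}$ rounds with $s_{t,a}=i$,
reserve $(a,i)$ follows the chain of Lemma~\ref{lm:chain}. The proof of Theorem~\ref{th:regret} then
gives the additive term $K^{-1}\sum_{a,i}(1+24\sqrt{N_{a,i}/K})\log K$. Since $\sum_iN_{a,i}=T$, the
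Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The additive term does not depend on the group frequencies. Parity is exact even for the first
applicant ever seen from a group.

\section{Conclusions and Future Work}\label{sec:concl}

A learner can give every group exactly equal odds, conditionally on everything about its past hires,
and still approach the GMF policy with polylogarithmic regret. This requires both that rejected
applications stay confidential and that groups are not arbitrarily dependent. Under the same
conditions, group meritocratic fairness reduces to ordinary contextual bandits for any reward model.

Our regret bounds hold in expectation, and a gap remains between $\log T$ and $\log^6T$. It is also
open whether the coupling can be sampled efficiently for every base algorithm, and whether a
black-box reduction that simulates only approximately can have polylogarithmic cost.

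\newpage
\appendix
\begin{center}{\Large\bf Appendices}\end{center}

Appendix~\ref{app:limits} proves the impossibility results and Appendix~\ref{app:chain} analyzes a
single reserve. Appendices~\ref{app:invariant} and~\ref{app:accuracy} establish the invariance and
the accuracy of layered reserves. Appendix~\ref{app:polylog} completes the proof of
Theorem~\ref{th:polylog}.

\section{Proof of Proposition~\ref{pr:limits}}\label{app:limits}

Fix an instance, let $X_t$ denote the whole pool of round $t$, and let
$\bar r_t=\E[u_{t,a_t^*}-u_{t,a_t}]$. Suppose that we multiply the law of a pool by a bounded density
$f$, keeping $\mu^*$ and the noise. Then the law of the first $t$ rounds, including the private
randomness of the policy, is multiplied by $\prod_{i\le t}f(X_i)$, and the reward densities remain
bounded. Below, ranks and expectations always refer to the fixed instance.

\textbf{Parts (i) and (iii).} In both cases the policy satisfies information-averaged parity. Fix $a$
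and take $f(x)=1+\theta(u_a(x_a)-\frac12)$ with $|\theta|\le1$. This preserves independence, so
\[
\E\Big[\big(\ind{a_t=a}-\tfrac1K\big)\prod_{i\le t}\big(1+\theta(u_{i,a}-\tfrac12)\big)\Big]=0
\qquad\text{for all }|\theta|\le1 .
\]
The coefficient of $\theta$ must vanish. Let $b_a=\Pr(a_t=a\mid\Hm_{t-1})-1/K$. Summing these
coefficients over $a$ gives
\begin{equation}\label{eq:score}
\rho_0-\bar r_t=\E u_{t,a_t}-\frac12=-\sum_a\E\Big[b_a\sum_{i<t}\big(u_{i,a}-\tfrac12\big)\Big].
\end{equation}
Under history-agnostic parity every $b_a$ is zero, which proves (i).

For (iii), condition on $\Hm_{t-1}$. Since $a_t^*$ is uniform, $a_t\ne a_t^*$ with probability at
least $p=\frac12\sum_a|b_a|$. On this event the regret is at least the gap between the two largest
ranks. That gap is at most $x$ with probability $1-(1-x)^K\le Kx$. The conditional regret is
therefore at least $\int_0^\infty(p-Kx)_+dx=p^2/(2K)$, and so $\sum_a\E b_a^2\le8K\bar r_t$. Applying
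the Cauchy--Schwarz inequality to \eqref{eq:score},
\[
(\rho_0-\bar r_t)^2\le\frac{K(t-1)}{12}\sum_a\E b_a^2\le\frac23K^2t\,\bar r_t .
\]
Either $\bar r_t\ge1/12$ or the left side is at least $1/144$. In both cases
$\bar r_t\ge1/(96K^2t)$, and we sum over $t$.

\textbf{Part (ii).} Fix $a$ and $t$, and partition $\R^d$ into cubes of side $\delta$. For cubes
$Q_1,\dots,Q_{t-1}$, define
\[
\mathcal E=\{X_{i,a_i}\in Q_i\text{ for all }i<t\},\qquad
\psi(x)=u_a(x_a)\,\ind{x_b\notin Q_1\cup\dots\cup Q_{t-1}\text{ for all }b}.
\]
The event $\mathcal E$ is determined by the record, and on it $\psi(X_i)=0$ for all $i<t$. Apply
parity on $\mathcal E$ once with $f$ proportional to $1+\psi$ and once with $f=1$. Subtracting the
two identities gives
\[
\E\big[\mathbf 1_{\mathcal E}\,(\ind{a_t=a}-\tfrac1K)\,\psi(X_t)\big]=0 .
\]
Summing over all sequences of cubes, $\E[(\ind{a_t=a}-\frac1K)u_{t,a}\chi_\delta]=0$, where
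$\chi_\delta$ indicates that no current candidate shares a cube with a past hire. The laws $P_b$ have
no atoms, so $\chi_\delta\to1$ almost surely as $\delta\to0$. Hence
$\E[\ind{a_t=a}u_{t,a}]=1/(2K)$. Summing over $a$ gives $\E u_{t,a_t}=1/2$, that is,
$\bar r_t=\rho_0$. \qed

\section{Proof of Lemma~\ref{lm:chain}}\label{app:chain}

Since $\E D=\sum_{i=0}^{K-1}(1-1/m)^i$, the drift at state $m$ is
$\delta(m)=\frac1K\sum_{i=0}^{K-1}(1-(1-1/m)^i)$. The $i$-th summand lies between $i/(m+K)$ and
$i/m$. Therefore
\[
\frac{K-1}{2(m+K)}\le\delta(m)\le\frac{K-1}{2m}.
\]
The second moment of a step is at most $(1-\frac1K)+\frac{(K-1)^2}K=K-1$. The expected increase of
$(m-1)^2$ is thus at most $2(m-1)\delta(m)+K-1\le2(K-1)$. Jensen's inequality gives the first claim.
Because $\sum_{t\le N}\E\delta(m(t))=\E\,m(N+1)-1$, we also obtain
\[
Q:=\sum_{t=1}^N\E\frac1{m(t)+K}\le\frac{2\sqrt{2(K-1)N}}{K-1}\le4\sqrt{N/K}.
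\]

Rounds with $m(t)\ge K$ contribute at most $2Q$ to the sum in the second claim. To handle the others,
call a step of the second kind a win, and cut time into stretches after each win. Within a stretch
the state increases by one per round. Its rounds with $m(t)<K$ therefore contribute at most
$\sum_{m=1}^{K-1}1/(m+1)\le\log K$. A stretch containing such a round is either the first one or
follows a win from a state $m\le2K$. The expected number of these wins is at most
$\frac1K\sum_{t\le N}\Pr(m(t)\le2K)\le3Q$. The total is at most
$2Q+(1+3Q)\log K\le(1+6Q)\log K$. \qed

\section{Proof of Lemma~\ref{lm:invariant}}\label{app:invariant}

The reserves are empty when a block starts. Assume that they have the stated law before round $t$,
and condition on $\G_{t-1}$ throughout. For a single group we write $P$ for $P_a$.

\textbf{Step 1: rejections.} Consider one group, and apply line~\ref{st:loss} of
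Algorithm~\ref{alg:layers} to it whether or not it is hired. On the event $X\in A_j$, let $x_j$ be
the element added to $Z_j$, so that $x_\ell=X$. Let $B_j=Z_j\cup\{x_j\}$, and let $Z'_{>j}$ be the
updated reserves of the layers $j+1,\dots,J$. Let $U^{(j)}$ be the product of the factors of $U$ with
indices $j,\dots,\ell$. We prove the following for $j=J,\dots,0$.
\begin{quote}
Given $X\in A_j$, the variable $U^{(j)}$, the set $B_j$ and the sets in $Z'_{>j}$ are independent.
The variable is uniform on $[0,1]$, and each set is an i.i.d.\ sample from $P$ conditioned on its
layer.
\end{quote}
Let $\zeta=\xi$ if $\ell=j$, and $\zeta=U^{(j+1)}$ if $\ell>j$. Only the first case occurs for $j=J$.

If $\ell=j$, the deeper reserves are untouched. Then $x_j,Z_j,Z'_{>j},\zeta$ are independent, $\zeta$
is uniform, and $x_j\sim P(\cdot\mid A_j\setminus A_{j+1})$. If $\ell>j$, then $x_j$ is a uniform
element taken out of $B_{j+1}$. By the claim for $j+1$, the same four objects are independent, with
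$x_j\sim P(\cdot\mid A_{j+1})$ and with the same laws as before for the other three. Mixing the two
cases, they are independent given $X\in A_j$, and $x_j\sim P(\cdot\mid A_j)$.

It follows that $B_j$ is an i.i.d.\ sample. Given $(B_j,Z'_{>j})$, the rank $i$ of $x_j$ in $B_j$ is
uniform on $[m_j]$ and independent of $\zeta$. Let $b=|B_j\cap A_{j+1}|$. These are the $b$ lowest
elements of $B_j$, and $i\le b$ exactly when $\ell>j$. By the definition of the weights,
\[
U^{(j)}=\frac{b\,\zeta}{m_j}\quad\text{if }i\le b,\qquad
U^{(j)}=\frac{i-1+\zeta}{m_j}\quad\text{if }i>b .
\]
This is uniform on $[0,1]$ for every value of $(B_j,Z'_{>j})$, which proves the claim.

Taking $j=0$ shows that $U$ is uniform and independent of the updated reserves, which have the
required law. The groups are independent, so their values $U_1,\dots,U_K$ are i.i.d.\ uniform, and
$\Pr(a_t=a)=1/K$. Moreover, the updated reserves of the groups $b\ne a$ are jointly independent of
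$(U_1,\dots,U_K)$ and of all variables of group $a$. They therefore keep their law when we condition
on $a_t=a$ and on anything concerning group $a$.

\textbf{Step 2: the hire.} Given the candidate $X$, the variable $\xi$ and the reserves of group $a$,
this group is hired with probability
\[
U^{K-1}=\prod_{j\le\ell}\Big(\frac1{m_j}\sum_zw_j(z)\Big)^{K-1}.
\]
In line~\ref{st:win}, each draw at layer $j$ returns $z$ with probability $w_j(z)/\sum_{z'}w_j(z')$.
The sums cancel. The probability of a hire together with a given sequence of draws is thus the
product of $w_j(z)/m_j$ over the draws. Consequently, the joint law of $X$, $\xi$, the reserves and
the draws, restricted to $\{a_t=a\}$, is that of the following experiment restricted to success.
\begin{quote}
\emph{Uniform experiment.} List each reserve in random order. For each $j\le\ell$, make $K-1$ uniform
draws among the $m_j$ positions of $Z_j\cup\{X\}$. Accept each draw independently, with probability
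equal to the weight $w_j$ of the element drawn. Declare success if all draws are accepted.
\end{quote}
In this experiment the positions are independent of the contents of the reserves. Condition on $X$,
$\xi$ and the positions. Success then requires that each element of $W_j$ lies in $A_{j+1}$ for
$j<\ell$, that each element of $W_\ell$ precedes $X$, and that some independent coins of bias $\xi$
come up heads. These are separate conditions on independent variables.

Given success, all elements therefore remain independent. Those not drawn keep their laws. Elements
of $W_j$ with $j<\ell$ have law $P(\cdot\mid A_{j+1})$. Elements of $W_\ell$ have the law $P$
conditioned on preceding $X$. Every point of $A_{\ell+1}$ precedes $X$, so once we also condition on
which elements of $W_\ell$ lie in $A_{\ell+1}$, those elements have law $P(\cdot\mid A_{\ell+1})$.

The updated reserves hence have the required product law, which depends on the conditioning only
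through their sizes. The same law results when we condition only on $X$, $|W_j|$ and
$|W_j\cap A_{j+1}|$. By Assumption~\ref{ass}(iv), conditioning on $r_t$ changes nothing. \qed

\section{Proof of Lemma~\ref{lm:accuracy}}\label{app:accuracy}

We have $\Delta_t\le2$, so the blocks with $n\le4K^2$ contribute at most $16K^2$. Fix a group and a
block with $4K^2<n\le T$, and count time from the start of the block. Put $\Lambda=6\log(2n)$, so that
$J+1\le\min(\Lambda,n)$. We show that this group contributes at most $CK^{10}\Lambda^3$ over the whole
block. Summing over $K$ groups and at most $\log_2(2T)$ blocks then proves the lemma. Write
$p_j=P(A_j)$ and $\varepsilon_j=p_j-p_{j+1}$.

\textbf{Step 1: the layers.} The variable $1-p_j$ is the $\lceil\theta_jn/2\rceil$-th smallest of
$n/2$ uniform variables, and $\theta_j\ge\theta_1>1/(4\sqrt n)$. By the Chernoff bounds,
\[
\theta_j/2\le1-p_j\le3\theta_j/2\qquad\text{for all }j\in[J],
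\]
except with probability $2Je^{-\sqrt n/96}$. The exceptional event contributes at most
$2nJe^{-\sqrt n/96}\le C$. From now on we condition on the start of the block and assume these
inequalities. They give $\varepsilon_{j-1}\ge\theta_j/8$ for $j\in[J]$ and
$\varepsilon_j\le6\theta_j$ for $1\le j<J$. Also $\varepsilon_J\le1=2K\theta_J$ and $p_J\ge1-1/K$.
Hence
\begin{equation}\label{eq:layers}
p_J^K\ge\frac14,\qquad\varepsilon_0\le\frac3{2\sqrt n},\qquad
\sum_{j=1}^J\frac{\varepsilon_j}{\varepsilon_{j-1}}\le48J+16K .
\end{equation}

\textbf{Step 2: the error in one round.} Condition on $\G_{t-1}$ and use the uniform experiment of
Appendix~\ref{app:invariant}. Call a draw a \emph{collision} if it hits $X$ or a position already
drawn in the same layer. Layer $j\le\ell$ has $K-1-|W_j|$ collisions. Their expected number is at most
$\sum_{i<K}i/m_j\le K^2/(2m_j)$.

Given $X$ with score rank $v$, put $y_j=p_{j+1}/p_j$ for $j<\ell$ and $y_\ell=v/p_\ell$, so that
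$\prod_{j\le\ell}y_j=v$. Given also $\xi$ and the positions, success has probability
\begin{equation}\label{eq:success}
\xi^{k}\prod_{j\le\ell}y_j^{|W_j|},
\end{equation}
where $k\le K-1$ counts the draws of $X$ at layer $\ell$. Thus $\pi_t(X)$ is a product of
expectations in $[0,1]$, one per layer. For $j<\ell$, the $j$-th factor differs from $y_j^{K-1}$ by at
most $(1-y_j)K^2/(2m_j)$, because $1-y^c\le c(1-y)$ for integers $c\ge0$. The last factor differs from
$y_\ell^{K-1}$ by at most the probability of a collision, which is at most $K^2/(2m_\ell)$. Since
$\Pr(\ell=j)=\varepsilon_j$ and $\Pr(\ell>j)(1-p_{j+1}/p_j)\le\varepsilon_j$, integration over $X$
gives
\begin{equation}\label{eq:oneround}
\int|\pi_t-v^{K-1}|\,dP\le K^2\sum_{j=0}^J\frac{\varepsilon_j}{m_j}.
\end{equation}
Let $n_j(t)$ be the size of $Z_j$ after $t$ rounds, and let
$\Gamma_j(t)=\sum_{i=0}^{t-1}1/(n_j(i)+1)$. It remains to bound $\E\Gamma_j(n)$.

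\textbf{Step 3: flows between layers.} In a given round, let $c_j=K-1-|W_j|$ if the group is hired
and $\ell\ge j$, and let $c_j=0$ otherwise. For $j\ge1$, let $\phi_j$ indicate that the group is
hired, $\ell=j-1$ and $W_{j-1}\subseteq A_j$. We claim that
\begin{equation}\label{eq:rates}
\frac1{4K^2m_j}\le\E[c_j\mid\G_{t-1}]\le\frac{K^2}{2m_j},\qquad
\E[\phi_j\mid\G_{t-1}]\ge\gamma_j:=\frac{\varepsilon_{j-1}}{4K}.
\end{equation}
The upper bound follows from Step 2 by ignoring the success condition. For the lower bound, require
that $X\in A_J$ and that the first draw at layer $j$ hits $X$. The probability \eqref{eq:success} is
at least $(\xi v)^{K-1}$, so this event occurs together with success with probability at least
$p_J^K/(K^2m_j)$. For the last bound, suppose that $\ell=j-1$. Given the positions, success together
with $W_{j-1}\subseteq A_j$ has probability at least
$\xi^{K-1}\prod_{i<j}(p_{i+1}/p_i)^{K-1}=(\xi p_j)^{K-1}$. Both bounds now follow from
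$\E\xi^{K-1}=1/K$ and \eqref{eq:layers}.

Let $C_j(t)$ and $\Phi_j(t)$ be the sums of $c_j$ and $\phi_j$ over the first $t$ rounds. Let $N(t)$
count the group's hires. A rejection adds one to $n_0$, and a hire changes it by $c_0-(K-1)$. For
$j\ge1$, the size $n_j$ changes only at a hire with $\ell\ge j-1$. If $\ell\ge j$, it changes by
$c_j-c_{j-1}$. If $\ell=j-1$, then $c_j=0$ and it changes by $|W_{j-1}\cap A_j|\ge\phi_j-c_{j-1}$.
Therefore
\begin{equation}\label{eq:flow}
n_0(t)=t-KN(t)+C_0(t),\qquad n_j(t)\ge\Phi_j(t)+C_j(t)-C_{j-1}(t)\quad(j\ge1).
\end{equation}

\textbf{Step 4: concentration.} Let $\mathcal E$ be the event that, for all $0\le s<t\le n$ and all
layers for which the quantities are defined,
\begin{gather*}
C_j(t)-C_j(s)\le K^2(\Gamma_j(t)-\Gamma_j(s))+K\Lambda,\\
\Phi_j(t)\ge\gamma_jt/2-\Lambda,\qquad t-KN(t)\ge-K\sqrt{t\Lambda}.
\end{gather*}
By \eqref{eq:rates} and $0\le c_j\le K$, we have $\E[e^{c_j/K}\mid\G_{t-1}]\le e^{K/m_j}$ and
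$\E[e^{-\phi_j}\mid\G_{t-1}]\le e^{-\gamma_j/2}$. Markov's inequality for the resulting
supermartingales shows that each inequality of the first two kinds fails with probability at most
$e^{-\Lambda}$. The same holds for the third kind by Hoeffding's inequality, since $N(t)$ is binomial
by Lemma~\ref{lm:invariant}. There are at most $3n^3$ inequalities, so
$\Pr(\mathcal E^c)\le1/n$.

\textbf{Step 5: there are few collisions.} Let $H=3K^2\Lambda$. We show that on $\mathcal E$, for
every real $\tau\ge\Lambda^2$,
\begin{equation}\label{eq:coll}
C_j(t)\le H\sqrt\tau\qquad\text{for all }j\text{ and }t\le\min(\tau,n).
\end{equation}
Put $C_{-1}(t)=K\sqrt{t\Lambda}$. On $\mathcal E$, \eqref{eq:flow} gives
$C_j(s)\le n_j(s)+C_{j-1}(s)$ for all $j\ge0$. Let $s\le t$ be the last time with
$n_j(s)\le K\sqrt\tau$. It exists because $n_j(0)=0$. Then $C_j(s)\le K\sqrt\tau+C_{j-1}(t)$ and
$\Gamma_j(t)-\Gamma_j(s)\le1+\sqrt\tau/K$. Consequently
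\[
C_j(t)\le C_{j-1}(t)+2K\sqrt\tau+K^2+K\Lambda\le C_{j-1}(t)+\tfrac52K^2\sqrt\tau .
\]
Iterating at most $J+1\le\Lambda$ times proves \eqref{eq:coll}. Outside $\mathcal E$ we have
$C_j(t)\le Kn$. The lower bound in \eqref{eq:rates} then yields
\begin{equation}\label{eq:early}
\E\Gamma_j(t)\le4K^2\,\E C_j(t)\le4K^2(H\sqrt\tau+K)\le8K^2H\sqrt\tau
\qquad\text{for }t\le\min(\tau,n).
\end{equation}

\textbf{Step 6: conclusion.} For $j=0$, take $\tau=n\Lambda^2$ in \eqref{eq:early}. With
\eqref{eq:layers} this gives $\varepsilon_0\E\Gamma_0(n)\le36K^4\Lambda^2$.

For $j\ge1$, let $\tau_j=(8H/\gamma_j)^2\ge\Lambda^2$. On $\mathcal E$ and for $\tau_j\le t\le n$,
inequalities \eqref{eq:flow} and \eqref{eq:coll} with $\tau=t$ give
\[
n_j(t)\ge\gamma_jt/2-\Lambda-H\sqrt t\ge\gamma_jt/2-2H\sqrt t\ge\gamma_jt/4 .
\]
We use \eqref{eq:early} up to time $\min(\lfloor\tau_j\rfloor,n)$. For later rounds we use the last
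display on $\mathcal E$, and $\Gamma_j(n)\le n$ outside $\mathcal E$. This gives
\[
\E\Gamma_j(n)\le\frac{64K^2H^2}{\gamma_j}+\frac{4\Lambda}{\gamma_j}+2
\le\frac{CK^7\Lambda^2}{\varepsilon_{j-1}} .
\]
By \eqref{eq:oneround} and \eqref{eq:layers}, the contribution of the group is at most
$K^2\sum_j\varepsilon_j\E\Gamma_j(n)\le CK^9\Lambda^2(J+K)\le CK^{10}\Lambda^3$. \qed

\section{Proofs of Lemma~\ref{lm:instant} and Theorem~\ref{th:polylog}}\label{app:polylog}

\begin{proof}[Proof of Lemma~\ref{lm:instant}]
We drop the index $a$ inside sums over groups. The hypothesis gives
$0\le g(x)-\scal{\mu^*}{x}\le2\beta\sqrt{q(x)}$. Hence $y=\cdf_a(g(X_a))$ satisfies
$0\le y-u\le2M\beta\sqrt q$. Almost surely $y$ is a nondecreasing function of $v$, and $u$ and $v$
have the same law. The rearrangement inequality gives $\E[yu^{K-1}]\le\E[yv^{K-1}]$, and so
\begin{equation}\label{eq:optimism}
\rho(g)\le\sum_a\E\big[(y-u)(v^{K-1}-u^{K-1})\big]
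\le2M\beta\sum_a\E\big[\sqrt q\,(v^{K-1}-u^{K-1})_+\big].
\end{equation}

Let $\Psi(u,v)=\int_u^v(v^{K-1}-s^{K-1})\,ds\ge0$. Since $\E u^K=\E v^K$, we have
$\rho(g)=\sum_a\E\Psi(u,v)$. If $v>u$, the integrand $f(s)$ decreases to zero on $[u,v]$ with
$|f'|\le Kv^{K-2}$. Thus $f(u)^2=2\int_u^vf|f'|\le2Kv^{K-2}\Psi(u,v)$. Inserting this in
\eqref{eq:optimism} and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:self}
\rho(g)\le2M\beta\sqrt{2K\rho(g)\sum\nolimits_a\E[qv^{K-2}]},\qquad\text{so}\qquad
\rho(g)\le8KM^2\beta^2\sum_a\E[qv^{K-2}].
\end{equation}

It remains to gain one power of $v$. Let $\Pi$ be the orthogonal projection on the range of $\Sigma$
and let $Q=\Pi V_\tau^{-1}\Pi$. Almost surely $X_a=\Pi X_a$, so $q(X_a)\le L^2\operatorname{tr}Q$.
Also $K^{-1}\sum_a\E q=\operatorname{tr}(Q\Sigma)\ge\lmin\operatorname{tr}Q$. Define a probability
measure by $\tilde\E[\,\cdot\,]=\sum_a\E[q\,\cdot\,]/\sum_a\E q$. Under it, $v$ has density at most
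$L^2/\lmin$, which implies $\tilde\E v\ge\lmin/(2L^2)$. Chebyshev's association inequality gives
$\tilde\E v^{K-1}\ge\tilde\E v\cdot\tilde\E v^{K-2}$. Therefore
\[
\sum_a\E[qv^{K-2}]\le\frac{2L^2}{\lmin}\sum_a\E[qv^{K-1}],
\]
and the lemma follows from \eqref{eq:self}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:polylog}]
The ends of the phases and the scores are determined by the record. Lemma~\ref{lm:invariant}
therefore applies at every round. Since $\G_{t-1}$ contains $\Rec_{t-1}$, we obtain
\eqref{eq:parity}.

A completed phase from $\tau+1$ to $t$ satisfies
$\det V_t\ge(1+\sum_{i=\tau+1}^tq(x_i))\det V_\tau\ge2\det V_\tau$. As
$\det V_T\le(1+T)^d\det V_0$, there are at most $N=1+d\log_2(1+T)$ phases. Let $g_t$ and $q_t$ be the
functions in use at round $t$. Since $q_t(x_t)\le1$, the stopping rule gives $\sum_tq_t(x_t)\le2N$.

Given its start, a phase is an initial segment of a $T$-round run with a fixed score on fresh pools.
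The $\Delta_t$ are nonnegative, so Lemma~\ref{lm:accuracy} gives
$\sum_{t\le T}\E\Delta_t\le CNK^{11}\log^4(2T)$.

By \cite[Theorem~2]{oful}, ridge regression with parameter $\lambda$ satisfies
$\|\mu_t-\mu^*\|_{V_t}\le R\sqrt{d\log((1+tL^2/\lambda)/\delta)}+\sqrt\lambda S$ for all $t$, with
probability at least $1-\delta$. Take $\lambda=L^2$ and $\delta=1/T$. The phases in which the
hypothesis of Lemma~\ref{lm:instant} fails then contribute at most $1$ to the expected regret. In any
other phase, using $0\le u_a,q_t\le1$,
\begin{align*}
\E[u_{t,a_t^*}-u_{t,a_t}\mid\G_{t-1}]
&=\sum_a\int u_a\,(u_a^{K-1}-\pi_{t,a})\,dP_a\le\rho(g_t)+\Delta_t\\
&\le\kappa\sum_a\int q_t\,v_a^{K-1}dP_a+\Delta_t
\le\kappa\,\E[q_t(x_t)\mid\G_{t-1}]+(1+\kappa)\Delta_t .
\end{align*}
Summing over $t$ gives $\E\reg(T)\le1+2\kappa N+C(1+\kappa)NK^{11}\log^4(2T)$. Substituting the
values of $\kappa$ and $N$ proves the theorem.
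\end{proof}

\end{document}
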